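# DM-SVRG: Dyadic Momentum SVRG for Box-Simplex Games and Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that, for dense data, the maximum of $n$ affine functions can be minimized as fast as accelerated variance reduction minimizes an average of $n$ non-smooth losses. We propose DM-SVRG, whose momentum pulls each iterate towards earlier iterates at all dyadic time scales. The dual weight of a typical row then changes by a constant factor only polylogarithmically often, so the important rows can be tracked cheaply. This improves the running time of area convexity for dense and graph-structured box-simplex games with many rows. In particular, we compute an $\varepsilon$-optimal Wasserstein barycenter of $k$ histograms on $N$ points in time $\widetilde O(kN^2+kN^{3/2}/\varepsilon)$, improving on $\widetilde O(kN^2/\varepsilon)$. The same method solves $n\times d$ zero-sum games and hard-margin classification in time $\widetilde O(nd+d\sqrt n/\varepsilon)$, which is nearly linear for all $\varepsilon\ge n^{-1/2}$.

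## 1 Introduction

We study the non-smooth convex problem

$$\min_{x\in\mathcal X}F(x):=\langle c,x\rangle+\max_{1\le i\le n}\big(\langle a_i,x\rangle-b_i\big),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is a simple convex set and $a_1,\dots,a_n$ are the rows of a matrix $A$. When $\mathcal X$ lies in a box, (1) is a box-simplex game. This class contains $\ell_\infty$ regression, optimal transport, Wasserstein barycenters and the $\ell_1$-norm support vector machine (SVM). When $\mathcal X$ is a ball or a simplex, (1) covers hard-margin classification and zero-sum games.

For an *average* of $n$ Lipschitz losses, the Euclidean theory is settled up to logarithms. Katyusha (Allen-Zhu, 2018) and ASVRG (Shang et al., 2018) accelerate SVRG (Johnson and Zhang, 2013). After smoothing and normalization, they access $\widetilde O(n+\sqrt n/\varepsilon)$ components, which matches the lower bound of Woodworth and Srebro (2016). Polylogarithmically many passes therefore reach the statistical accuracy $n^{-1/2}$. ASVRG obtains this rate from the single rule

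$$x_t=\widetilde x+\omega(y_t-\widetilde x),\tag{2}$$

where $y_t$ is an auxiliary variable and $\widetilde x$ is an average of earlier iterates.

For a *maximum*, the known methods are slower. Mirror-prox (Nemirovski, 2004) makes $\widetilde O(1/\varepsilon)$ passes over $A$ for the ball and the simplex. Area convexity (Sherman, 2017; Jambulapati and Tian, 2023) does the same for the box. Dvinskikh and Tiapkin (2021) used it to compute barycenters in time $\widetilde O(kN^2/\varepsilon)$, improving on Kroshnin et al. (2019). The coordinate method of Sidford and Tian (2018) improves on area convexity when $d\gg n$ and the columns are sparse.

Further gains are known for the ball and the simplex. Sampling methods take time $\widetilde O((n+d)/\varepsilon^2)$ (Grigoriadis and Khachiyan, 1995; Clarkson et al., 2012). Variance reduction (Carmon et al., 2019, 2020) and ball acceleration (Carmon et al., 2024) help at higher accuracy, and Karmarkar et al. (2025) reduce the number of matrix-vector products. For $n\gg d$ and $\varepsilon=n^{-1/2}$, all these bounds exceed the input size by a polynomial factor. Interior point methods take time $\widetilde O(nd+d^{5/2})$ on dense linear programs (van den Brand et al., 2021), which is nearly linear only for $d=\widetilde O(n^{2/3})$.

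The difficulty is that any row can suddenly become important. For black-box losses, finding such rows requires $\widetilde\Omega(\varepsilon^{-2/3})$ passes (Carmon et al., 2021).

**Our Contributions.** We remove this cost for affine losses by changing the average $\widetilde x$ in (2). Table 1 summarizes the results.

- We design a dyadic momentum rule with one auxiliary variable and one momentum parameter. It bounds the sum of the Bregman divergences between iterates over *all* dyadic time intervals.
- We combine it with a smoothing function that has a logarithmic tail. All constant-factor changes of the $n$ dual weights can then be found with $\widetilde O(n)$ row updates in total.
- We obtain faster algorithms for dense and graph-structured box-simplex games. For barycenters, the time improves by a factor $\min\{\sqrt N,1/\varepsilon\}$. It is nearly linear in the size of the linear program when $\varepsilon\ge N^{-1/2}$.
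- For dense ball-simplex and zero-sum games, we remove the term $n(d/\varepsilon)^{2/3}$ of Carmon et al. (2024) and obtain strategies for both players.

**Table 1:** Running times for $n\ge d$ and $L=1$, omitting logarithms. The parameters $L$ and $G\in[L,\sqrt dL]$ are defined in Section 2. A dash marks a setting for which no bound is quoted.

| | Ball or simplex, dense | Box, dense | Box, graph | Barycenter |
|---|---|---|---|---|
| Mirror-prox, area convexity | $nd/\varepsilon$ | $nd/\varepsilon$ | $n/\varepsilon$ | $kN^2/\varepsilon$ |
| Carmon et al. (2019) | $nd+n\sqrt d/\varepsilon$ | – | – | – |
| Carmon et al. (2024) | $nd+n(d/\varepsilon)^{2/3}+d/\varepsilon^2$ | – | – | – |
| DM-SVRG | $nd+d\sqrt n/\varepsilon$ | $nd+d\sqrt n\,G/\varepsilon$ | $n+\sqrt{nd}/\varepsilon$ | $kN^2+kN^{3/2}/\varepsilon$ |

## 2 Preliminaries

Let $\Delta^n$ be the probability simplex and $F^\star$ the optimal value of (1). For $q\in\Delta^n$, define

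$$F_*(q)=\min_{x\in\mathcal X}\langle c+A^Tq,x\rangle-\langle b,q\rangle,\qquad \operatorname{gap}(x,q)=F(x)-F_*(q).$$

A pair with gap at most $\varepsilon$ is $\varepsilon$-optimal for both players. We write $D_f(z',z)=f(z')-f(z)-\langle\nabla f(z),z'-z\rangle$.

We treat three cases together. In each, $x$ is split into blocks $x^1,\dots,x^M$. Each block has a norm with $\|x^j\|\le1$ on $\mathcal X$, and a nonnegative regularizer $\psi_j$ that is $1$-strongly convex in that norm.

- **Case 1 (box):** $\mathcal X\subseteq[-1,1]^d$ is closed, convex and nonempty. There are $M=d$ scalar blocks, and $\psi_j(v)=v^2/2$.
- **Case 2 (ball):** $\mathcal X$ is the Euclidean unit ball, $M=1$, and $\psi_1=\|\cdot\|_2^2/2$.
- **Case 3 (simplex):** $\mathcal X=\Delta^d$ with the $\ell_1$ norm, $M=1$, and $\psi_1(x)=\log d+\sum_jx_j\log x_j$.

With $\|\cdot\|_*$ the dual norm of a block, set

$$L=\max_i\sum_j\|a_i^j\|_*,\qquad G=\sqrt M\,\max_i\Big(\sum_j\|a_i^j\|_*^2\Big)^{1/2}.$$

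Any upper bounds with $L\le G$ may be used instead. In Cases 2 and 3, $G=L$. In Case 1, $L=\max_i\|a_i\|_1$ and $G=\sqrt d\max_i\|a_i\|_2$. Each row has at most $s$ nonzero entries.

We count real arithmetic operations, including $\exp$, $\log$ and square roots. We assume $1\le L/\varepsilon\le(nd)^{O(1)}$, and $\widetilde O$ hides powers of $\log(2nd)$.

**Assumption 1.** For every vector $g$ and all $\sigma_j>0$, both $\langle g,x\rangle$ and $\langle g,x\rangle+\sum_j\sigma_j\psi_j(x^j)$ can be minimized over $\mathcal X$ in time $\widetilde O(d)$.

This holds for a box, the ball and the simplex.

**Normalization.** We scale the problem so that $L=1$ and shift $b$ so that $\min_ib_i=0$. Rows with $b_i>2$ never attain the maximum, and we delete them. Then $\langle a_i,x\rangle-b_i\in[-3,1]$ on $\mathcal X$, and the maximum over $i$ lies in $[-1,1]$.

We add one scalar block $\zeta\in[-1,1]$ with regularizer $\zeta^2/2$, and write

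$$z=(x,\zeta)\in\mathcal Z:=\mathcal X\times[-1,1],\qquad \bar a_i=(a_i,-3),\qquad \bar c=(c,3).$$

The matrix with rows $\bar a_i$ is $\bar A$.

Call $A$ *graphic* if it is a scalar multiple of the edge-vertex incidence matrix of a simple directed graph. Put $\chi=1$ if $A$ is graphic, and $\chi=d$ otherwise. We use the following known heavy-hitter data structures.

**Property 1** (van den Brand et al., 2020a,b). There is a randomized data structure that stores weights $\nu\in\mathbb R^n_{\ge0}$, whose nonzero entries have polynomially bounded ratios, and supports these operations:

- initialization in time $\widetilde O(\chi n+d)$;
- changing one weight in amortized time $\widetilde O(\chi)$;
- given $v$ and $\theta>0$, returning $\{i:|\nu_i\langle\bar a_i,v\rangle|\ge\theta\}$ in time $\widetilde O\big(d+\chi\theta^{-2}\sum_i\nu_i^2\langle\bar a_i,v\rangle^2\big)$.

The guarantees hold with high probability for any polynomially long sequence of operations that is independent of the structure's random bits.

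Appendix A2 proves the general case and reduces the graphic case to the published result.

## 3 Dyadic Momentum SVRG

DM-SVRG runs in stages. Each stage starts from a point with error at most $\delta$ and aims for a gap of $\delta/2$.

### 3.1 Smoothing with a Logarithmic Tail

Let $h(u)=e^u-1$ for $u\ge0$, and $h(u)=-\log(1-u)$ for $u\le0$. This function is convex and twice differentiable. For $\gamma\in(0,1]$, we replace (1) by the finite sum

$$f(z)=\langle\bar c,z\rangle+\frac\gamma n\sum_{i=1}^nh(u_i(z)),\qquad u_i(z)=\frac{\langle\bar a_i,z\rangle-b_i}{\gamma}.\tag{3}$$

The *dual weights* are $p_i(z)=h'(u_i(z))/n>0$, so that $\nabla f(z)=\bar c+\bar A^Tp(z)$. Put

$$\mathcal L(z,p)=\langle\bar c+\bar A^Tp,z\rangle-\langle b,p\rangle,\qquad \Lambda=\log n+\log(1+6/\gamma).$$

**Proposition 1.** For $z=(x,\zeta)$ and $z'$ in $\mathcal Z$, the following hold.

(a) $f(z)\ge F(x)-\gamma\Lambda$.

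(b) If $3\zeta=\max_i(\langle a_i,x\rangle-b_i)$, then $f(z)\le F(x)$ and $\|p(z)\|_1\le1$.

(c) $f(z)+\langle\nabla f(z),z'-z\rangle\le\mathcal L(z',p(z))$. Moreover, $\min_{\mathcal Z}\mathcal L(\cdot,p)\le F_*(p/\|p\|_1)$ for every nonzero $p\ge0$.

(d) $D_f(z',z)/\gamma$ is at least each of

$$\sum_i\Big(\sqrt{p_i(z')}-\sqrt{p_i(z)}\Big)^2\qquad\text{and}\qquad\frac1{3n}\sum_i\min\Big\{1,\log^2\frac{p_i(z')}{p_i(z)}\Big\}.$$

The second bound in (d) is the purpose of the tail. It charges for a relative change in any weight, however small that weight is, and it fails for the usual softmax. A related mixture of entropy and a logarithmic barrier is used in bandit learning (Bubeck et al., 2018).

### 3.2 Momentum Acceleration

A stage has $T=2^{J-1}$ iterations. Let $J_t$ be the number of integers $l\ge0$ such that $2^l$ divides $t$. Our version of (2) is

$$\widetilde z_t=\frac1{J_t}\sum_{l=0}^{J_t-1}z_{t-2^l},\qquad z_t=\widetilde z_t+\frac{\omega}{J_t+\omega}\,(y_t-\widetilde z_t).\tag{4}$$

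Let $\mathcal I$ be the family of dyadic intervals $(t-2^l,t]$ with $1\le t\le T$ and $l<J_t$. Thus $\widetilde z_t$ averages the left endpoints of the intervals that end at $t$.

Given gradient estimates $g_0,g_1,\dots$, put $\dot g_t=g_t-g_{t-1}$ and $\sigma_{t,j}=(d^{-2}+\sum_{\tau=1}^t\|\dot g_\tau^j\|_*^2)^{1/2}$. The auxiliary variable follows optimistic AdaGrad (Duchi et al., 2011; Mohri and Yang, 2016):

$$y_t=\arg\min_{y\in\mathcal Z}\Big\{\Big\langle g_{t-1}+\sum_{\tau=1}^{t-1}g_\tau,\ y\Big\rangle+\sum_j\sigma_{t-1,j}\psi_j(y^j)\Big\}.\tag{5}$$

### 3.3 Variance Reduction and Weight Tracking

The epoch length $m$ is a power of two, and $t^\circ$ denotes the largest multiple of $m$ strictly below $t$. Write $p_t=p(z_t)$. If $m$ divides $t$, we compute $g_t=\nabla f(z_t)$ exactly. Otherwise, we draw a multiset $S_t$ of $B_t=\lceil B\|w_t\|_1\rceil$ independent rows with probabilities proportional to $w_{t,i}$, and set

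$$g_t=\nabla f(z_{t^\circ})+\frac{\|w_t\|_1}{B_t}\sum_{i\in S_t}\frac{p_{t,i}-p_{t^\circ,i}}{w_{t,i}}\,\bar a_i.\tag{6}$$

This is the SVRG estimator with importance sampling, similar to that of Carmon et al. (2020). It requires a vector $w_t$ that dominates the dual weights.

To maintain $w$, each row stores an old residual $\hat u_i$. *Refreshing* row $i$ at time $t$ means setting $\hat u_i\leftarrow u_i(z_t)$ and $w_i\leftarrow\max\{w_i,3p_{t,i}\}$. Let $\rho(u)=\max\{1,1-u\}$, so that $(\log h')'=1/\rho$. We refresh a row when its residual moves by a small multiple of $\rho(\hat u_i)$ over a dyadic interval.

Testing at dyadic scales comes from interior point methods (van den Brand et al., 2020a,b). There, short steps along the central path keep the tests cheap. Here, rule (4) will do so.

> **Algorithm 1: One stage of DM-SVRG**
>
> **Input:** $x_0\in\mathcal X$ and $\delta\le2$ with $F(x_0)-F^\star\le\delta$.
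>
> **Initialize:** $z_0=\big(x_0,\frac13\max_i(\langle a_i,x_0\rangle-b_i)\big)$, $g_0=\nabla f(z_0)$ and $w=0$. Refresh every row.
>
> 1. **For** $t=1,\dots,T$:
>    - Compute $y_t$ by (5) and $z_t$ by (4).
>    - For $l=0,\dots,J_t-1$ in this order, refresh all rows with $|u_i(z_t)-u_i(z_{t-2^l})|\ge\rho(\hat u_i)/(6J)$. Let $w_t$ be the resulting $w$.
>    - Compute $g_t$, exactly if $m$ divides $t$ and by (6) otherwise.
> 2. For each row $i$, draw $\lceil mBw_{T,i}\rceil$ independent uniform times from each epoch $(t^\circ,t^\circ+m]$. Let $\hat p_i$ be the mean of $p_{t,i}$ over all these times.
>
> **Output:** the $x$-part $\bar x$ of $\frac1T\sum_{t=1}^Tz_t$, and $q=\hat p/\|\hat p\|_1$.

### 3.4 Parameters

Let $\gamma\le1$ be the largest power of two with $\gamma\Lambda\le\delta/100$. Let $\kappa$ be the polylogarithmic factor in Lemma 5 below, and let $T=2^{J-1}$ be the least power of two with $T\ge200\kappa J^2/\gamma$. Then $T=\widetilde O(1/\delta)$. We set

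$$\omega=100J/T,\qquad B=\sqrt n\,G,$$

and take $m$ to be the largest power of two not exceeding $\min\{T,\max\{1,\sqrt n/G\}\}$.

## 4 Convergence Analysis

All proofs appear in the appendices. The analysis is organized around three random quantities:

$$V=\frac1\gamma\sum_{(\tau,t]\in\mathcal I}D_f(z_\tau,z_t),\qquad \mathcal R=\max_{z\in\mathcal Z}\sum_{t=1}^T\langle\nabla f(z_t),y_t-z\rangle,\qquad \Gamma=\max_{z\in\mathcal Z}\frac1T\sum_{t=1}^T\langle\nabla f(z_t),z_t-z\rangle.$$

They measure the variation of the trajectory, the regret of $y_t$, and the optimization error.

**Lemma 2.** For any sequence $y_t\in\mathcal Z$, the iterates (4) satisfy

$$\omega T\,\Gamma+\gamma V=\omega\mathcal R+J\,[f(z_0)-f(z_T)].$$

With only intervals of length one, identities of this kind underlie anytime online-to-batch conversion (Cutkosky, 2019; Joulani et al., 2020). That version allows large changes to accumulate through many small steps. Rule (4) controls every scale, at the price of one telescoping sum per scale.

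### 4.1 Stability of the Dual Weights

Put $p_i^{\max}=\max_{0\le t\le T}p_{t,i}$ and $H_i=\sum_{t=1}^T(\sqrt{p_{t,i}}-\sqrt{p_{t^\circ,i}})^2$.

**Lemma 3.** On every run,

$$\sum_ip_i^{\max}\le2+2JV,\qquad \sum_iH_i\le JmV,\qquad \sum_i\Big(\sum_{t=1}^T(p_{t,i}-p_{t-1,i})^2\Big)^{1/2}\le2+3JV.$$

**Lemma 4.** For all $t$ and $i$,

$$\max_{\tau\le t}p_{\tau,i}\le w_{t,i}\le3\max_{\tau\le t}p_{\tau,i}.$$

A stage makes $\widetilde O(n(1+V))$ refreshes. With Property 1, finding and performing them takes time $\widetilde O(Td+\chi n(1+V))$.

Let $\bar p=\frac1T\sum_{t=1}^Tp_t$, and let $\mathcal E=\sum_j\|(\bar A^T(\hat p-\bar p))^j\|_*$ be the error introduced in Step 2.

**Lemma 5.** There is a factor $\kappa=O(\log^2(2d))$, depending only on $d$, such that

$$\mathbb E[\mathcal R]+T\,\mathbb E[\mathcal E]\le\kappa J\,(1+\mathbb E[V]).$$

Lemma 2 bounds the variation by the regret, and Lemma 5 bounds the regret by the variation. Our choice of $T$ closes this loop.

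**Theorem 6.** Algorithm 1 satisfies

$$\mathbb E[\operatorname{gap}(\bar x,q)]\le\delta/40\qquad\text{and}\qquad \mathbb E[V]\le5J\delta/\gamma=\widetilde O(1).$$

### 4.2 Running Time

The gap can be computed in one pass, so an unsuccessful stage can be detected and repeated. This gives our main result.

**Theorem 7.** Suppose Assumption 1 holds. In each of Cases 1–3, DM-SVRG returns $x\in\mathcal X$ and $q\in\Delta^n$ with $\operatorname{gap}(x,q)\le\varepsilon$. Its expected running time is

$$\widetilde O\Big(\chi n+\frac{s\sqrt n\,G+dL}{\varepsilon}\Big).$$

Substituting the values of $\chi$, $s$ and $G$ gives the next two statements.

**Corollary 8.** In Case 1, the expected time is $\widetilde O(nd+d\sqrt n\,G/\varepsilon)$ for every matrix $A$. If $A$ is graphic and $n\ge d$, it is $\widetilde O(n+\sqrt{nd}\,L/\varepsilon)$.

For a dense matrix, the first bound improves on $\widetilde O(ndL/\varepsilon)$ by a factor of at least $\min\{L/\varepsilon,\sqrt{n/d}\}$. The factor is $\min\{L/\varepsilon,\sqrt n\}$ when the entries within each row have comparable magnitude.

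**Corollary 9.** In Cases 2 and 3, the expected time is $\widetilde O(nd+d\sqrt n\,L/\varepsilon)$.

**Remark.** For $n\ge d$, $L=1$ and $\varepsilon=n^{-1/2}$, Corollary 9 gives $\widetilde O(nd)$. The bounds of Carmon et al. (2019, 2024) give $\widetilde O(n^{3/2}d^{1/2})$ and $\widetilde O(n^{4/3}d^{2/3})$. The lower bound of Carmon et al. (2021) does not apply, because Property 1 examines many rows at once.

## 5 Applications of DM-SVRG

### 5.1 Wasserstein Barycenters

Let $\mu_1,\dots,\mu_k\in\Delta^N$ be histograms, $C_1,\dots,C_k\in[0,1]^{N\times N}$ cost matrices, and $\lambda\in\Delta^k$ a vector of weights. The fixed-support barycenter problem is

$$\min_{\mu\in\Delta^N,\ X_l\ge0}\ \sum_{l=1}^k\lambda_l\langle C_l,X_l\rangle\quad\text{subject to}\quad X_l\mathbf 1=\mu_l,\quad X_l^T\mathbf 1=\mu.\tag{7}$$

A single transport problem can be solved in time $\widetilde O(N^2)$ by flow algorithms (van den Brand et al., 2020b). The shared marginal $\mu$ prevents their direct use on (7). In our formulation the matrix remains graphic, and the coupling is placed in $\mathcal X$.

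**Theorem 10.** An exactly feasible solution of (7) with cost at most $\varepsilon$ above the optimum can be computed in expected time $\widetilde O(kN^2+kN^{3/2}/\varepsilon)$.

### 5.2 The $\ell_1$-Norm SVM

Let $\varphi_1,\dots,\varphi_N\in\mathbb R^D$ be examples multiplied by their labels. Suppose each feature has mean square at most one.

**Corollary 11.** The problem $\min_{\|v\|_1\le R}\frac1N\sum_j\max\{0,1-\langle\varphi_j,v\rangle\}$ can be solved to accuracy $\varepsilon$ in expected time $\widetilde O(ND+N\sqrt D\,R/\varepsilon)$.

For bounded features, smoothing followed by non-Euclidean Katyusha gives $\widetilde O(ND+D\sqrt N\,R/\varepsilon)$. Corollary 11 improves the second term in the regime $D\gg N$, where $\ell_1$ constraints are most often used.

## 6 Conclusions

We showed that averaging at all dyadic scales makes an accelerated method stable enough for its dual weights to be tracked with nearly linear work. This extends the complexity of accelerated variance reduction from averages to maxima of dense affine functions. It also gives faster algorithms for graph-structured games and barycenters.

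Our results are theoretical, and we have not optimized the logarithmic factors. Two questions remain open. The first is whether $\chi n$ can be replaced by the number of nonzero entries for every sparse matrix. The second is whether $G$ can be replaced by $L$ for dense box-simplex games.

## Appendix A

### A1: Proof of Proposition 1

(a) Let $u=\max_iu_i(z)$, so that $F(x)=\langle\bar c,z\rangle+\gamma u$. Since $|u_i|\le6/\gamma$, every $h(u_i)$ is at least $-\log(1+6/\gamma)$. This proves the claim if $u\le0$. If $u>0$, use in addition $h(u)/n=e^{u-\log n}-1/n\ge u-\log n$ for the largest term.

(b) Here $\langle\bar c,z\rangle=F(x)$ and every $u_i\le0$. Hence $h(u_i)\le0$ and $h'(u_i)\le1$.

(c) The first claim follows from $h(u)-uh'(u)\le h(0)=0$. For the second,

$$\min_\zeta\mathcal L((x,\zeta),p)=\langle c,x\rangle+\sum_ip_i(\langle a_i,x\rangle-b_i)-3\big|1-\|p\|_1\big|.$$

Normalizing $p$ moves it by $|1-\|p\|_1|$ in $\ell_1$. This changes the sum by at most $3|1-\|p\|_1|$, which proves the claim.

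(d) For two reals $u,u'$, put $\ell=\log h'(u)$ and $\beta=\log h'(u')-\ell$. In $D_h(u',u)=\int_u^{u'}(h'(r)-h'(u))\,dr$, substitute $v=\log h'(r)$. Since $dr=\rho(r)\,dv$ and $\rho(r)=\max\{1,e^{-v}\}$,

$$D_h(u',u)=\int_\ell^{\ell+\beta}(e^v-e^\ell)\max\{1,e^{-v}\}\,dv\ \ge\ \max\big\{e^\ell(e^\beta-1-\beta),\ \beta-1+e^{-\beta}\big\}.$$

For all real $\beta$, we have $e^\beta-1-\beta\ge(e^{\beta/2}-1)^2$ and $\beta-1+e^{-\beta}\ge\frac13\min\{1,\beta^2\}$. Now use $D_f(z',z)=\frac\gamma n\sum_iD_h(u_i(z'),u_i(z))$. ∎

### A2: Property 1

For a general matrix, draw independent vectors $\phi_i\sim N(0,I_r/r)$ with $r=O(\log(2nd))$. Build a balanced binary tree on the rows. The node for a set $U$ stores $\sum_{i\in U}\nu_i\phi_i\bar a_i^T$. Initialization costs $\widetilde O(nd)$, and an update costs $\widetilde O(d)$.

Multiplying a stored matrix by $v$ and taking the squared norm estimates $\sum_{i\in U}\nu_i^2\langle\bar a_i,v\rangle^2$ within a factor of two, with high probability. A query descends from the root through all nodes whose estimate is at least $\theta^2/2$, and checks the leaves exactly. No required row is missed. At each depth, at most $4\theta^{-2}\sum_i\nu_i^2\langle\bar a_i,v\rangle^2$ nodes pass the test.

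For graphs, van den Brand et al. (2020b, Section 5) prove the guarantees of Property 1 with $\chi=1$ when the rows form the incidence matrix of a directed graph with $O(d)$ vertices. Suppose row $i$ of $A$ is $\alpha$ times the incidence vector of the edge $(j,j')$. Then

$$\langle\bar a_i,(x,\zeta)\rangle=(\alpha x_j-3\zeta)-\alpha x_{j'}.$$

We therefore apply their structure to the bipartite graph that joins a left copy of $j$ to a right copy of $j'$. Its query vector is computed from $(x,\zeta)$ in time $O(d)$. ∎

## Appendix B: Proofs of Lemmas 2–4

### B1: Proof of Lemma 2

Rule (4) is equivalent to $\sum_{l<J_t}(z_t-z_{t-2^l})=\omega(y_t-z_t)$. Take the inner product with $\nabla f(z_t)$, and use

$$\langle\nabla f(z_t),z_t-z_\tau\rangle=f(z_t)-f(z_\tau)+D_f(z_\tau,z_t).$$

Now sum over $t$. At each of the $J$ levels, the dyadic intervals partition $(0,T]$, so the function values telescope. We obtain

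$$J[f(z_T)-f(z_0)]+\gamma V=\omega\sum_{t=1}^T\langle\nabla f(z_t),y_t-z_t\rangle=\omega(\mathcal R-T\Gamma).$$

The last equality holds because the maxima defining $\mathcal R$ and $\Gamma$ are attained at the same point. ∎

### B2: Proof of Lemma 3

Let $V_i=\sum_{(\tau,t]\in\mathcal I}(\sqrt{p_{t,i}}-\sqrt{p_{\tau,i}})^2$. Proposition 1(d) gives $\sum_iV_i\le V$.

We use the classical chaining argument of Rademacher and Menshov. Each interval $(0,t]$ is a disjoint union of at most $J$ members of $\mathcal I$. By Cauchy–Schwarz, $(\sqrt{p_{t,i}}-\sqrt{p_{0,i}})^2\le JV_i$. Hence $p_i^{\max}\le2p_{0,i}+2JV_i$, and the first claim follows from $\|p_0\|_1\le1$.

Likewise, $(t^\circ,t]$ is a disjoint union of at most $J$ members of $\mathcal I$, all inside the epoch of $t$. Each member is used by at most $m$ values of $t$. Thus $H_i\le JmV_i$.

Finally, the intervals of length one give $\sum_t(p_{t,i}-p_{t-1,i})^2\le4p_i^{\max}V_i\le(p_i^{\max}+V_i)^2$. Taking square roots and summing proves the third claim. ∎

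### B3: Proof of Lemma 4

Put $\theta=1/(6J)$ and $\hat\rho_i=\rho(\hat u_i)$.

**Accuracy.** Consider any moment in iteration $t$ after the refreshes of level $l=0$. We claim that

$$|u_i(z_t)-\hat u_i|\le\hat\rho_i/2.\tag{8}$$

This is trivial if row $i$ was last refreshed at time $t$. Otherwise, let $\tau<t$ be the time of its last refresh. The interval $(\tau,t-1]$ is a disjoint union of at most $2J$ members of $\mathcal I$. Each of them, and also $(t-1,t]$, was tested with the current $\hat\rho_i$ and caused no refresh. The left side of (8) is therefore at most $(2J+1)\theta\hat\rho_i\le\hat\rho_i/2$.

The function $\rho$ is $1$-Lipschitz, so it stays in $[\hat\rho_i/2,3\hat\rho_i/2]$ between $\hat u_i$ and $u_i(z_t)$. Since $(\log h')'=1/\rho$, the weight $p_{t,i}$ is at most $e<3$ times its value at the last refresh. This proves the lower bound on $w_{t,i}$. The upper bound holds by construction.

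**Implementing a test.** Store the weights $\nu_i=1/(\gamma\hat\rho_i)$, whose ratios are at most $1+6/\gamma$. For the test of $I=(\tau,t]$, let

$$\alpha_i=|\nu_i\langle\bar a_i,z_t-z_\tau\rangle|=\frac{|u_i(z_t)-u_i(z_\tau)|}{\hat\rho_i}\le\frac{12}\gamma,\qquad K_I=\sum_i\min\{1,\alpha_i^2/\theta^2\}.$$

The test refreshes at most $K_I$ rows. To find them, query the data structure with thresholds $2^r\theta$, for $r$ decreasing from $\lceil\log_2(12/(\gamma\theta))\rceil$ to $0$. After each query, temporarily set the weights of the returned rows to zero.

At threshold $2^r\theta$, every remaining row has $\alpha_i\le2^{r+1}\theta$. It thus contributes at most $4\min\{1,\alpha_i^2/\theta^2\}$ to the normalized sum in the query time. Afterwards, refresh the returned rows and give them their new weights. Since $s\le2\chi$, the whole test costs $\widetilde O(d+\chi K_I)$.

**Total cost.** By (8), one endpoint $u$ of the pair $u_i(z_\tau),u_i(z_t)$ satisfies $\rho(u)\le3\hat\rho_i/2$ when the test is made. At level zero it is the endpoint at time $t-1$. At higher levels it is the endpoint at time $t$.

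Let $\beta_i=\log(p_{t,i}/p_{\tau,i})$. If $|\beta_i|\le1$, then $\rho=\max\{1,1/h'\}$ varies by a factor of at most $e$ between the endpoints. Hence $\alpha_i\le(3e/2)|\beta_i|\le5|\beta_i|$. In all cases,

$$\min\{1,\alpha_i^2/\theta^2\}\le25\theta^{-2}\min\{1,\beta_i^2\}.$$

Proposition 1(d) now gives $\sum_{I\in\mathcal I}K_I\le75\theta^{-2}nV$. Since $|\mathcal I|<2T$, adding the cost of initialization completes the proof. ∎

## Appendix C: Proof of Lemma 5

Let $\Theta=1+\log d$, so that $0\le\psi_j\le\Theta$. For martingale differences $Y_r$ in one block, we use

$$\mathbb E\Big\|\sum_rY_r\Big\|_*^2\le O(\Theta)\sum_r\mathbb E\|Y_r\|_*^2.\tag{9}$$

For Euclidean blocks this follows from orthogonality. For the $\ell_\infty$ norm, see Juditsky and Nemirovski (2008). Centering a random vector increases its second moment by a factor of at most four.

**Regret on the estimates.** Let $\Phi_t$ be the minimum over $\mathcal Z$ of $\langle\sum_{\tau=1}^tg_\tau,y\rangle+\sum_j\sigma_{t,j}\psi_j(y^j)$, attained at $y_t^+$. The $\sigma_{t,j}$ are nondecreasing in $t$, and the objective in (5) is strongly convex. Therefore

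$$\Phi_t\ge\Phi_{t-1}+\langle g_t,y_t\rangle+\langle\dot g_t,y_t^+-y_t\rangle+\frac12\sum_j\sigma_{t-1,j}\|(y_t^+-y_t)^j\|^2.$$

Every block has diameter at most two. Using also $\sigma_{t,j}\le\sigma_{t-1,j}+\|\dot g_t^j\|_*$, we get

$$\langle g_t,y_t\rangle-\Phi_t+\Phi_{t-1}\le\sum_j\min\Big\{\frac{\|\dot g_t^j\|_*^2}{2\sigma_{t-1,j}},\ 2\|\dot g_t^j\|_*\Big\}\le\frac52\sum_j\frac{\|\dot g_t^j\|_*^2}{\sigma_{t,j}}.$$

We have $\sum_t\|\dot g_t^j\|_*^2/\sigma_{t,j}\le2\sigma_{T,j}$ and $\Phi_0\ge0$. Summing over $t$ gives, for every $z\in\mathcal Z$,

$$\sum_{t=1}^T\langle g_t,y_t-z\rangle\le(\Theta+5)\sum_j\sigma_{T,j}.\tag{10}$$

Let $\xi_t=g_t-\nabla f(z_t)$, so that $\dot g_t=\bar A^T(p_t-p_{t-1})+\xi_t-\xi_{t-1}$. Each row satisfies $\sum_j\|\bar a_i^j\|_*\le4$. Minkowski's inequality and Lemma 3 give

$$\sum_j\sigma_{T,j}\le2+4(2+3JV)+2\sum_j\Big(\sum_t\|\xi_t^j\|_*^2\Big)^{1/2}.\tag{11}$$

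If $m=1$, then $\xi_t=0$ and $\hat p=\bar p$, and the lemma follows. Assume from now on that $m\ge2$. Then $m\le\sqrt n/G$, so $B\ge mG^2$.

**Sampling errors.** Define

$$\mathcal N_j^2=\frac1B\sum_i\mathbb E[H_i]\,\|\bar a_i^j\|_*^2.$$

Apply Cauchy–Schwarz to the $M$ blocks of $x$, and treat the block $\zeta$ separately. Since $G\ge1$, Lemma 3 gives

$$\sum_j\mathcal N_j\le(G+3)\Big(\frac1B\sum_i\mathbb E[H_i]\Big)^{1/2}\le4\sqrt{J\,\mathbb E[V]}.\tag{12}$$

By Lemma 4,

$$(p_{t,i}-p_{t^\circ,i})^2\le4w_{t,i}\big(\sqrt{p_{t,i}}-\sqrt{p_{t^\circ,i}}\big)^2.\tag{13}$$

The vectors $y_t$, $z_t$ and $w_t$ are determined before $S_t$ is drawn. Thus $\xi_t$ has conditional mean zero. In block $j$, the conditional second moments of the $B_t$ terms of (6) add up to at most

$$\frac1B\sum_i\frac{(p_{t,i}-p_{t^\circ,i})^2}{w_{t,i}}\|\bar a_i^j\|_*^2.$$

Applying (9) to the individual centered samples, and then (13), yields

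$$\sum_t\mathbb E\|\xi_t^j\|_*^2\le O(\Theta)\mathcal N_j^2,\qquad \mathbb E\Big\|\sum_t\xi_t^j\Big\|_*^2\le O(\Theta)\mathcal N_j^2.\tag{14}$$

For Step 2, condition on the whole trajectory, and put $r_i=\lceil mBw_{T,i}\rceil$. Then $\hat p$ has mean $\bar p$. The error $\hat p_i-\bar p_i$ is a sum over the sampled times $t$ of the independent terms $\frac m{Tr_i}(p_{t,i}-p_{t^\circ,i})$, each centered. Before centering, their second moments add up to

$$\frac m{T^2r_i}\sum_{t=1}^T(p_{t,i}-p_{t^\circ,i})^2\le\frac{4H_i}{T^2B},$$

by (13) and $w_t\le w_T$. Different rows are sampled independently, so (9) and Jensen's inequality give

$$T\,\mathbb E[\mathcal E]\le O(\sqrt\Theta)\sum_j\mathcal N_j.\tag{15}$$

**Conclusion.** By (10),

$$\mathcal R\le(\Theta+5)\sum_j\sigma_{T,j}-\sum_t\langle\xi_t,y_t\rangle+\sum_j\Big\|\sum_t\xi_t^j\Big\|_*.$$

The middle term has mean zero. Combining (11), (12), (14) and (15) with Jensen's inequality, we obtain

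$$\mathbb E[\mathcal R]+T\,\mathbb E[\mathcal E]\le O(\Theta^{3/2})\big(1+J\,\mathbb E[V]\big).$$

This proves the lemma. ∎

## Appendix D: Proofs of Theorems 6 and 7

### D1: Proof of Theorem 6

All iterates lie in the compact set $\mathcal Z$, so $\mathbb E[V]$ is finite. Proposition 1(a,b) gives $f(z_0)-f(z_T)\le\delta+\gamma\Lambda$. Dividing Lemma 2 by $\omega T=100J$, we get

$$\Gamma+\frac{\gamma V}{100J}\le\frac{\mathcal R}T+\frac{\delta+\gamma\Lambda}{100}.\tag{16}$$

By convexity and Proposition 1(a,c), every $z\in\mathcal Z$ satisfies

$$F(\bar x)-\gamma\Lambda\le\frac1T\sum_tf(z_t)\le\mathcal L(z,\bar p)+\Gamma\le\mathcal L(z,\hat p)+\mathcal E+\langle b,\hat p-\bar p\rangle+\Gamma.$$

Minimize over $z$ and apply Proposition 1(c) again. Since $\hat p-\bar p$ has mean zero,

$$\mathbb E[\operatorname{gap}(\bar x,q)]\le\mathbb E[\Gamma]+\mathbb E[\mathcal E]+\gamma\Lambda.$$

Combine this with (16) and Lemma 5. Because $\kappa J/T\le\gamma/(200J)$ and $\gamma\le\gamma\Lambda\le\delta/100$,

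$$\mathbb E[\operatorname{gap}(\bar x,q)]+\frac{\gamma\,\mathbb E[V]}{200J}\le\frac\gamma{200J}+\frac{\delta+\gamma\Lambda}{100}+\gamma\Lambda\le\frac\delta{40}.$$

Both terms on the left are nonnegative, which proves both claims. ∎

### D2: Proof of Theorem 7

First consider the ideal run of one stage, in which every query to the data structure is answered correctly. Its costs are as follows.

- The vector operations, including storing the iterates for Step 2, cost $\widetilde O(Td)$.
- The exact gradients use $n(1+T/m)$ row accesses.
- The estimates (6) use at most $T(1+B\|w_T\|_1)$ row accesses.
- Step 2 uses at most $nT/m+TB\|w_T\|_1$ row accesses.
- The refreshes cost $\widetilde O(Td+\chi n(1+V))$, by Lemma 4.

With a binary tree of partial sums of $w$ for sampling, a row access costs $\widetilde O(s)$. The choice of $m$ gives $nT/m\le n+2\sqrt n\,GT$. Lemmas 3 and 4 give $\|w_T\|_1\le6+6JV$. The stage therefore takes time

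$$(1+V)\cdot\widetilde O\Big(\chi n+\frac{s\sqrt n\,G+d}\delta\Big).\tag{17}$$

By Theorem 6 and Markov's inequality, with probability at least $9/10$ we have both $\operatorname{gap}(\bar x,q)\le\delta/2$ and $V\le100J\delta/\gamma$.

Each query has a unique correct answer. The operations of the ideal run are thus independent of the random bits of the data structure. With high probability, the actual run coincides with the ideal run and obeys (17).

We abort a stage if it exceeds the bound (17) with $V=100J\delta/\gamma$. Otherwise, we compute its gap exactly in time $\widetilde O(ns+d)$, and accept it if the gap is at most $\delta/2$. A rejected stage is repeated with fresh randomness, so the expected number of attempts is $O(1)$.

Start from a minimizer of $\langle c,x\rangle$ over $\mathcal X$, whose error is at most $\delta=2$. Halve $\delta$ after each accepted stage, and stop when the gap is at most $\varepsilon$. Summing (17) over the $O(\log(2/\varepsilon))$ stages and undoing the normalization proves the theorem. ∎

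## Appendix E: Proofs for Section 5

### E1: Proof of Theorem 10

We use an $\ell_1$ penalty formulation in the spirit of Dvinskikh and Tiapkin (2021). Let $x=(x_l,x_l')_{l\le k}$ with $x_l,x_l'\in[-1,1]^N$, and let $\mathcal X$ be defined by $\sum_l\lambda_lx_l'=0$. Set

$$F(x)=-2\sum_l\lambda_l\langle\mu_l,x_l\rangle+\max_{l,i,j}\big(2x_{l,i}-2x'_{l,j}-C_l(i,j)\big).$$

The matrix is graphic, with $n=kN^2$, $d=2kN$, $L=4$ and $G=4\sqrt{kN}$.

The problems in Assumption 1 separate into scalar problems for the $x_{l,i}$ and $N$ problems for the vectors $(x'_{l,j})_{l\le k}$. Each of the latter has a separable linear or quadratic objective, box constraints and one linear equation. Sorting the breakpoints of its multiplier solves it in time $O(k\log(2k))$. Theorem 7 therefore applies and gives the stated time.

Write the dual output as nonnegative $N\times N$ matrices $q_1,\dots,q_k$ of total mass one. By linear programming duality,

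$$-F_*(q)=\sum_l\langle C_l,q_l\rangle+2\sum_l\|q_l\mathbf 1-\lambda_l\mu_l\|_1+2\min_{\mu'\in\mathbb R^N}\sum_l\|q_l^T\mathbf 1-\lambda_l\mu'\|_1.\tag{18}$$

Substituting $q_l=\lambda_lX_l$ for an optimal solution of (7) makes (18) equal to its optimal value OPT. Our output thus satisfies $-F_*(q)\le\mathrm{OPT}+\varepsilon$.

Take $\mu=\sum_lq_l^T\mathbf 1\in\Delta^N$. For every $\mu'$, we have $\|\mu-\mu'\|_1\le\sum_l\|q_l^T\mathbf 1-\lambda_l\mu'\|_1$. Hence $\sum_l\|q_l^T\mathbf 1-\lambda_l\mu\|_1$ is at most the last term of (18).

Round each $q_l$ to the marginals $\lambda_l\mu_l$ and $\lambda_l\mu$ as in Altschuler et al. (2017). That is, scale down the rows that exceed their targets, do the same for the columns, and add the nonnegative rank-one matrix that supplies the missing marginals. This takes time $O(N^2)$.

The mass removed is at most the original row excess plus the original column excess. The mass added is therefore at most the original row deficit plus the original column excess. This is at most

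$$\|q_l\mathbf 1-\lambda_l\mu_l\|_1+\|q_l^T\mathbf 1-\lambda_l\mu\|_1.$$

All costs lie in $[0,1]$, so the rounded matrices have total cost at most $-F_*(q)$. Dividing them by $\lambda_l$ gives the required plans. If $\lambda_l=0$, take $X_l=\mu_l\mu^T$. ∎

### E2: Proof of Corollary 11

Take $\mathcal X=[0,1]^N$, $c=-\mathbf 1/N$ and $b=0$. For each feature $i$, include the two rows $\pm\frac RN(\varphi_{1,i},\dots,\varphi_{N,i})$. For $q=(q^+,q^-)\in\Delta^{2D}$, the value $-F_*(q)$ is the mean hinge loss of $v=R(q^+-q^-)$. These vectors $v$ range over the whole $\ell_1$ ball of radius $R$. Apply Corollary 8 with $n=2D$, $d=N$ and $L=G=R$. ∎
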